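# How Much Memory Does It Take to Learn an Index in One Pass?

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard explanation for the small size of learned indexes is probabilistic: if the gaps between $n$ sorted keys are iid with finite variance, then $O(n/\varepsilon^2)$ line segments predict all ranks within $\varepsilon$. We show that a quadratic law also governs worst-case data, when the resource is the memory needed to learn the model from unsorted keys. Let $s(\alpha)$ be the fewest segments that achieve error $\alpha$, and let
$$Q(\varepsilon)=\varepsilon^{-2}\max\Big\{n,\ \max_{1\le\alpha\le\varepsilon}\alpha^2s(\alpha)\Big\}.$$
A randomised sketch of $\tilde O(Q(\varepsilon))$ words reads any non-adaptive sequence of insertions and deletions of integer keys, and then gives every rank within $\varepsilon$. Here $\tilde O$ hides factors polylogarithmic in the universe size $U$. Conversely, for $U\ge n^2$ and $\varepsilon\le n/6$, we prove that $\Omega(Q(\varepsilon))$ bits are necessary under every nonincreasing bound on $s(\alpha)$ between $5$ and $n/\alpha$, even without deletions. Data obeying $s(\alpha)\le\max\{5,n/\alpha^c\}$, with $c\ge1$, thus need memory $\tilde\Theta(1+n/\varepsilon^{\min\{c,2\}})$, against $n/\varepsilon$ for classical quantile sketches. We also give nearly tight bounds for arbitrary finite model classes. Finally, if $n$ is known and the keys arrive in random order, then $\tilde O(s(\varepsilon)+n/\varepsilon^2)$ words give error $O(\varepsilon)$ on every key set.

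## 1. Introduction

A learned index replaces the search tree over a set $S$ of $n$ keys by a model of the function $\mathit{rank}(x)$, which counts the keys smaller than $x$ (Kraska et al., 2018). If the model errs by at most $\varepsilon$, a lookup has to inspect only $O(\varepsilon)$ consecutive positions of the sorted data. The same model estimates quantiles and range counts with no access to the data at all.

The classical way to achieve error $\varepsilon$ is to keep every $\varepsilon$-th key, which takes $n/\varepsilon$ words. A Piecewise Linear Approximation (PLA), as used in the PGM-index (Ferragina & Vinciguerra, 2020), is often much smaller. Ferragina, Lillo & Vinciguerra (2020) explained this for iid gaps. The keys then form a random walk, which takes $\Theta(\varepsilon^2)$ steps to leave a strip of width $\varepsilon$, so $O(n/\varepsilon^2)$ segments suffice. They also measured superlinear segment lengths on real data that violate the iid assumption, and asked what can be said without it.

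Their comparison also relies on the keys being sorted before the model is built. The classical summary has no such requirement: it can be computed from an unsorted, changing collection in about its own size. We ask whether the learned model keeps its advantage under these conditions, with no assumption on how the keys were generated. It turns out that an advantage up to the quadratic law survives in full, and that a larger one does not.

**State of the art.** For sorted keys, an optimal PLA is found by the algorithm of O'Rourke (1981). Chen & Zhang (2026) give its exact asymptotic size under iid gaps, and Croquevielle et al. (2026) prove lower bounds for static piecewise models. Dynamic constructions such as that of Gæde et al. (2025) retain the keys.

Without the keys, the task is that of a quantile sketch. For insertions, $O(n/\varepsilon)$ words suffice (Karnin et al., 2016; Gupta et al., 2024). With deletions the bound is $\tilde O(n/\varepsilon)$ (Wang et al., 2013; see also Bulanek et al., 2026). Schiefer et al. (2023) point out that learned indexes do not solve this problem, since training them takes linear memory or several passes. They, and later Łukasiewicz et al. (2025), add interpolation to quantile sketches. The practical gains are large, but the proved guarantees remain of the classical order. Sketches for histograms and wavelet synopses (Gilbert et al., 2002; Cormode et al., 2006) do compete with the best small model, but in the $\ell_1$ or $\ell_2$ error of the frequency vector. We know of no earlier one-pass bound on the maximum rank error in terms of the size of the best learned index.

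**Our contribution.** We call $\alpha\mapsto s(\alpha)$ the *space curve* of the data and $Q$ its *quadratic envelope*. It is the least function that dominates both $s(\varepsilon)$ and $n/\varepsilon^2$ and never decays faster than $1/\varepsilon^2$. We prove the following memory bounds for error $O(\varepsilon)$.

| Input stream | Segments | Any class of $2^m$ models, one of which has error $\alpha\le\varepsilon$ |
|---|---|---|
| Any non-adaptive order, with deletions | $\tilde O(Q(\varepsilon))$ | $\tilde O(m+n\alpha/\varepsilon^2)$ |
| Random order, insertions only, $n$ known | $\tilde O(s(\varepsilon)+n/\varepsilon^2)$ | $\tilde O(m+n/\varepsilon^2)$ |

Our main result is that the first entry is optimal curve by curve, up to polylogarithmic factors, when $U\ge n^2$ and $\varepsilon\le n/6$ (Theorems 1 and 2). The second column covers any model with an $m$-bit description, such as a neural network, although our algorithms for it are not time-efficient. Its first entry is optimal for the worst class of a given size, in the range stated in Theorem 3. In the second row, neither term can be dropped when $36\log^2n\le\varepsilon\le\sqrt n$ (Theorems 4 and 5).

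As an illustration, take data with $s(\alpha)\approx n/\alpha^{3/2}$. Their index can be learned from any non-adaptive update stream in $\tilde O(n/\varepsilon^{3/2})$ words, which is essentially its own size. Now take data promised to fit five segments with error $1$. Their index has constant size, and yet learning it takes $\Omega(n/\varepsilon^2)$ bits. The iid curve is the boundary between these two behaviours.

The sketch of Theorem 1 is a CountSketch (Charikar et al., 2002) of Haar coefficients, a design close to that of Cormode et al. (2006). What is new is its guarantee in terms of the space curve, and the proof that no algorithm does substantially better. Other borrowed techniques are credited where they are used.

## 2. Preliminaries

Keys are distinct integers in $\{0,\dots,U-1\}$, where $U=2^\ell$, and a word has $\Theta(\ell)$ bits. We write $\log$ for the binary logarithm. "With high probability" (whp) means with probability $1-O(1/U)$. The errors $\alpha$ and $\varepsilon$ are positive integers.

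A PLA with $s$ segments partitions $\{0,\dots,U\}$ into $s$ intervals and is affine on each of them. We let $s_S(\alpha)$ be the fewest segments of a PLA that is within $\alpha$ of $\mathit{rank}(x)$ for all $x$. Requiring accuracy only on the keys would change little. Such a PLA with $s$ segments extends to all $x$ with $2s+1$ segments and error $\alpha+1$, by adding horizontal segments.

For a function $\varphi$ on the positive integers, put
$$Q_\varphi(\varepsilon)=\varepsilon^{-2}\max\Big\{n,\ \max_{1\le\alpha\le\varepsilon}\alpha^2\varphi(\alpha)\Big\}.$$
We write $Q_S$ when $\varphi=s_S$ and $n=|S|$. Horizontal segments give $s_S(\alpha)\le 1+n/(2\alpha)$, and therefore $s_S(\varepsilon)\le Q_S(\varepsilon)\le 1+n/\varepsilon$.

A stream inserts absent keys and deletes present ones. It is *non-adaptive*, that is, fixed independently of the algorithm's coins. The algorithm reads it once and has no other access to the keys. All hypotheses on $S$ concern only the set present at query time.

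For lower bounds, we say that an algorithm is *$\varepsilon$-accurate* on a stream if it answers each single rank query within $\varepsilon$ with probability at least $2/3$. A $b$-bit algorithm has $2^b$ memory states. It may use unlimited time, fresh coins and a free read-only random string.

We write $\mathrm{TV}$ for total variation distance and $h^2(P,P')=\frac12\sum_v(\sqrt{P(v)}-\sqrt{P'(v)})^2$ for squared Hellinger distance. We use two standard facts on mutual information.

- **(I1)** If the $A_j$ are independent and $M$ has $b$ bits, then $\sum_jI(M;A_j)\le b$.
- **(I2)** If $A$ takes each of two values with probability at least $p$, and $P,P'$ are the laws of $M$ given these values, then $I(M;A)\ge p\,h^2(P,P')$.

The second follows from $\mathrm{KL}\ge2h^2$ and the triangle inequality for $h$.

## 3. Main Results

Our first sketch has one parameter, its width $w$, and needs no other knowledge of the data.

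**Theorem 1.** *For every integer $w\ge1$ there is a linear sketch of $O(w\ell^2)$ words that handles an insertion, a deletion or a query in $O(\ell^2)$ time and has the following property. Let $S$ be the set produced by any non-adaptive stream, and let $\varepsilon$ and $\gamma\in(0,1]$ satisfy*
$$w\ge72\,\gamma^{-2}\ell\log(2\varepsilon)\,Q_S(\varepsilon).$$
*Then whp the sketch estimates all ranks within $\gamma\varepsilon$.*

The next theorem shows that this is nearly optimal, even against an algorithm designed for one particular curve.

**Theorem 2.** *Let $U\ge n^2$ and $\varepsilon\le n/6$. Let $\varphi\ge5$ be nonincreasing, with $\varphi(\alpha)\le n/\alpha$ for $\alpha\le\varepsilon$. Suppose that a $b$-bit algorithm is $\varepsilon$-accurate on every insertion-only stream whose set satisfies $|S|\le n$ and $s_S\le\varphi$. Then $b=\Omega(Q_\varphi(\varepsilon))$, with an absolute constant.*

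Evaluating the envelope of a power law locates the threshold.

**Corollary 1.** *Let $c\ge1$, $U\ge n^2$ and $\varepsilon\le n/6$. On sets of at most $n$ keys with $s_S(\alpha)\le\max\{5,n/\alpha^c\}$ for all $\alpha$, the optimal one-pass memory for error $\varepsilon$ is*
$$\tilde\Theta\big(1+n/\varepsilon^{\min\{c,2\}}\big),$$
*with or without deletions.*

We next replace segments by arbitrary models. A *model class* $\mathcal H$ is a fixed family of at most $2^m$ integer-valued functions on $\{0,\dots,U\}$, with $m\ge1$. We do not count the workspace needed to evaluate a model from its $m$-bit description.

**Theorem 3.** *Let $\alpha\le\varepsilon$. Suppose that a non-adaptive stream produces a set of at most $n$ keys whose rank function is within $\alpha$ of some member of $\mathcal H$. Then a linear sketch of $\tilde O(m+n\alpha/\varepsilon^2)$ words whp estimates all ranks within $\varepsilon$.*

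*Conversely, let $U\ge n^2$, $\varepsilon\le n/6$ and $\log n\le m\le n/(3\varepsilon)$. For some class $\mathcal H$, being $\varepsilon$-accurate on these sets requires $\Omega(m+n\alpha/\varepsilon^2)$ bits, even without deletions.*

The factor $\alpha$ is due to the order of arrival. Shuffling removes it for every key set.

**Theorem 4.** *Let the keys of an arbitrary set $S$ be inserted in uniformly random order, with $n=|S|$ known and $\varepsilon\le n$. Each of the following can be done whp in one pass.*

*(a) For fixed $\gamma\in(0,1]$, compute a PLA with error $(1+\gamma)\varepsilon$ and $s_S(\varepsilon)+\tilde O(1+n/\varepsilon^2)$ segments, using $O(s_S(\varepsilon))+\tilde O(1+n/\varepsilon^2)$ words.*

*(b) Given $\alpha$ such that some member of $\mathcal H$ has error at most $\alpha$, estimate all ranks within $\alpha+\varepsilon$, using $\tilde O(m+n/\varepsilon^2)$ words.*

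Shuffling does not remove the term $n/\varepsilon^2$.

**Theorem 5.** *Let $n$ be sufficiently large, $U\ge2n$ and $36\log^2n\le\varepsilon\le\sqrt n$. Put $\alpha=\lceil5\sqrt\varepsilon\log n\rceil\le\varepsilon$. Suppose that a $b$-bit algorithm, told $|S|$, is $\varepsilon$-accurate under uniformly random insertion order on every set with $|S|\le n$ and $s_S(\alpha)\le5$. Then $b=\Omega(n/(\varepsilon^2\log n))$.*

### 3.1. Proof of Theorem 1

The dyadic intervals $I=[a,a+2q)$ with $q\ge1$ form $\ell$ levels. For each of them, define
$$d_I=\mathit{rank}(a+q)-\frac{\mathit{rank}(a)+\mathit{rank}(a+2q)}2,\qquad \Lambda_I(x)=\max\Big\{0,\,1-\frac{|x-a-q|}{q}\Big\}.$$
Thus $2d_I$ is the number of keys in the left half of $I$ minus the number in the right half. An update changes one coefficient per level, by $\pm\frac12$. We have the Faber–Schauder expansion
$$\mathit{rank}(x)=|S|\,x/U+\sum_{I\ni x}d_I\Lambda_I(x).\tag{1}$$
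Indeed, by induction on $j$, keeping only the top $j$ levels gives the linear interpolant of $\mathit{rank}$ at the multiples of $U/2^j$.

**The curve controls the coefficients.** Fix a level and an optimal PLA with error $\alpha$. If $a$ and $a+2q$ lie in the same segment, the affine part cancels and $|d_I|\le2\alpha$. Hence fewer than $s_S(\alpha)$ intervals of this level have $|d_I|>2\alpha$.

Write $Q=Q_S(\varepsilon)$. We split the sum of $\min\{1,d_I^2/\varepsilon^2\}$ over the level into three parts.

- The coefficients with $|d_I|\le2$ contribute at most $2\sum|d_I|/\varepsilon^2\le|S|/\varepsilon^2\le Q$.
- For each power of two $\alpha\le\varepsilon$, those with $2\alpha<|d_I|\le4\alpha$ contribute at most $16\alpha^2s_S(\alpha)/\varepsilon^2\le16Q$.
- The rest exceed $2\varepsilon$ in absolute value and contribute at most $s_S(\varepsilon)\le Q$.

Summing over the levels,
$$\sum_I\min\{1,d_I^2/\varepsilon^2\}\le18\,\ell\log(2\varepsilon)\,Q.\tag{2}$$

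**The sketch.** For each level, draw a hash function $p$ into $w$ counters with collision probability at most $1/w$, and pairwise independent uniform signs $\chi$. All these functions are drawn independently. Counter $c$ holds $\sum_{p(I)=c}\chi(I)d_I$. We estimate $d_I$ by $\chi(I)$ times counter $p(I)$ and substitute the estimates in (1). The value $|S|$ is kept exactly.

The error at $x$ is
$$\sum_{I\ni x}\Lambda_I(x)\,\chi(I)\sum_{I'\ne I:\ p(I')=p(I)}\chi(I')\,d_{I'},$$
where $I'$ ranges over the level of $I$. Fix $\eta>0$ and call $I'$ *large* if $|d_{I'}|>\eta$. Each large interval appears in this sum with probability at most $1/w$. The terms of the other intervals have mean zero, and their sum has variance at most $\frac1w\sum_{I'\text{ not large}}d_{I'}^2$. By Chebyshev's inequality,
$$\Pr[\,|\text{error}|>\eta\,]\le\frac1w\sum_I\min\{1,d_I^2/\eta^2\}.\tag{3}$$

For $\eta=\gamma\varepsilon$, inequality (2) bounds this by $1/4$. The median of $O(\ell)$ independent copies fails with probability at most $U^{-2}$, and a union bound over $x$ completes the proof. □

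### 3.2. Proof of Theorem 2

The hard stream first inserts a random half of $N$ evenly spaced clusters of $\alpha$ keys. At that point the rank function is a random walk with $N$ steps of size $\alpha$, and its exit time suggests the bound $N\alpha^2/\varepsilon^2$. The stream then supplies the missing clusters, which erases the walk. We must show that the algorithm pays for the walk although it is never queried on it.

We use the information-complexity approach to set disjointness (Bar-Yossef et al., 2004; Jayram, 2009). A direct reduction is obstructed by the last part of the stream, which depends on all the earlier occupancies. We therefore hide a bit inside an anomalous site, and apply the next lemma twice. The first application shows that the algorithm does not notice the site in time. The second shows that it consequently loses the bit. The lemma is a truncated form of known chain rules for Hellinger distance (Jayram, 2009; Foster et al., 2024).

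**Lemma 1.** *Let $P,P'$ be laws of a sequence $(V_1,\dots,V_t)$ over finite sets, given by transition kernels $p_i,p_i'$. Let $h_i^2$ be the squared Hellinger distance between the two kernels at the history $(V_1,\dots,V_{i-1})$, and let $H=\sum_ih_i^2$. For every $\theta\in(0,1]$,*
$$\mathrm{TV}(P,P')\le P(H>\theta)+17\sqrt\theta.$$

*Proof.* We work under $P$. Let $e_i$ be the indicator of $h_1^2+\dots+h_i^2\le\theta$, which is determined by $V_{<i}$. Put
$$\xi_i=e_i\Big(\sqrt{p_i'(V_i)/p_i(V_i)}-1\Big),\qquad \Xi=\sum_i\xi_i,\qquad\Psi=\sum_i\xi_i^2.$$
Given $V_{<i}$, the variable $\xi_i$ has mean $-e_ih_i^2$ and second moment at most $2e_ih_i^2$. Since $\sum_ie_ih_i^2\le\theta$, we have $\mathbb E\Psi\le2\theta$. Orthogonality of martingale increments gives $\mathbb E|\Xi|\le\sqrt{2\theta}+\theta$.

Suppose that $H\le\theta$ and $\Psi\le1/4$. Then all $e_i=1$ and all $|\xi_i|\le1/2$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
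$$P'(V)/P(V)=\prod_i(1+\xi_i)^2\ge e^{2\Xi-2\Psi}\ge1-2|\Xi|-2\Psi.$$
Also $P(\Psi>1/4)\le8\theta$. Therefore
$$\mathrm{TV}(P,P')=\mathbb E\big(1-P'(V)/P(V)\big)_+\le P(H>\theta)+14\theta+2\sqrt{2\theta},$$
which implies the claim. □

**The hard sets.** Fix integers $\alpha\le\varepsilon$ and $1\le N\le n/(2\alpha)$. Let $t=\lfloor2\varepsilon/\alpha\rfloor+1$, so that $2\varepsilon<t\alpha\le3\varepsilon$. Starting at $0$, lay out $N$ consecutive *sites*, each of $2t\alpha$ integers. They fit in the universe because $2t\alpha N\le n^2$. Each site has a left half and a right half, numbered $0$ and $1$. Each half consists of $t$ *clusters* of $\alpha$ consecutive integers. Let $C(j,z,i)$ be cluster $i$ of half $z$ of site $j$, for $0\le j<N$.

A set has *type* $(J,a)$ if, in site $J$, it consists of all of half $a$, and in each other site it consists of one cluster. It has no keys outside the sites. Such a set has the following properties.

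1. It has $(N-1)\alpha+t\alpha\le n$ keys.
2. It is a union of $N$ runs of consecutive integers, so $s_S(1)\le2N+1$.
3. Its rank function is within $\alpha$ of a five-segment PLA that depends only on $(J,a)$. Use slope $1/(2t)$ on the sites before $J$ and on those after $J$, two exact segments on site $J$, and one horizontal segment beyond the last site.
4. The rank at the midpoint of site $J$ is $J\alpha+t\alpha$ if $a=0$, and $J\alpha$ if $a=1$. An estimate within $\varepsilon$ therefore reveals $a$.

We will prove that being $\varepsilon$-accurate on these sets, in all orders, requires
$$b=\Omega(N/t^2)=\Omega(N\alpha^2/\varepsilon^2).\tag{4}$$
This implies the theorem. With $\alpha=1$ and $N=\lfloor n/2\rfloor$, property 3 gives $s_S\le5\le\varphi$, so $b=\Omega(n/\varepsilon^2)$. With any $\alpha\le\varepsilon$ and $N=\lfloor(\varphi(\alpha)-1)/2\rfloor$, property 2 gives $s_S\le\varphi$ below $\alpha$, and property 3 gives it from $\alpha$ on. So $b=\Omega(\alpha^2\varphi(\alpha)/\varepsilon^2)$.

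**The hard streams.** For each site $j$, draw independently a uniform phase $D_j\in\{1,\dots,t\}$ and uniform bits $Y_j,Z_j$. The *background stream* has $t$ phases. Phase $i$ inserts, in increasing order, the clusters $C(j,Z_j,i)$ with $D_j=i$ and $Y_j=1$.

For a site $J$ and $a\in\{\bot,0,1\}$, the stream $(J,a)$ differs from the background only in site $J$. If $a=\bot$, that site contributes nothing. Otherwise it contributes $C(J,a,i)$ to every phase $i$, in its sorted position.

When $a\in\{0,1\}$, we append a closing phase that inserts $C(j,0,1)$ for each $j\ne J$ with $Y_j=0$. The resulting set always has type $(J,a)$. Take $J$ and $a\in\{0,1\}$ uniformly, and fix the read-only random string so that the algorithm recovers $a$ with probability at least $2/3$.

Let $M_i$ be the memory after phase $i$. Condition on $\Gamma=(J,(D_j)_{j\ne J})$, which makes the inputs of the $t$ phases independent. Put
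$$Y^i=(Y_j:j\ne J,\ D_j=i),\qquad V_i=(Y^i,M_i).$$
Let $P^a$ be the law of $(V_1,\dots,V_t)$ on the stream $(J,a)$. The closing phase and the query can be simulated from $\Gamma$ and this sequence, so
$$\mathbb E_\Gamma\,\mathrm{TV}(P^0,P^1)\ge1/3.\tag{5}$$

Let $K_i^a(u)$ be the law of $V_i$ when phase $i$ of the stream $(J,a)$ is run from memory state $u$. Let $\bar K_i^a(u)$ be its marginal on $M_i$. Define
$$F=\sum_ih^2\big(\bar K_i^\bot(M_{i-1}),\bar K_i^0(M_{i-1})\big),\qquad G=\sum_ih^2\big(K_i^0(M_{i-1}),K_i^1(M_{i-1})\big).$$
Given $\Gamma$, both are functions of the memory states alone.

**Both sums are small when site $J$ is empty.** Let $f_i$ and $g_i$ be the expectations of the $i$th terms of $F$ and $G$, over $\Gamma$ and $P^\bot$. We bound them by running the algorithm on the background stream.

Put $A_j=Z_j$ if $Y_j=1$, and $A_j=\bot$ otherwise. Given $D$ and $M_{i-1}$, the variables $A_j$ with $D_j=i$ are independent and have their original law. By (I1),
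$$b\ge\sum_j\frac1t\,I\big(M_i;A_j\mid D_{-j},M_{i-1},D_j=i\big).$$
When $D_j=i$, site $j$ is empty before phase $i$. So $M_{i-1}$ has its law under $P^\bot$ for $\Gamma=(j,D_{-j})$. Given also $A_j=a$, the law of $M_i$ is $\bar K_i^a(M_{i-1})$. By (I2) with $p=1/4$, we get $b\ge Nf_i/(4t)$.

Now condition in addition on the bits $Y_j$ of phase $i$, and apply (I1) to its bits $Z_j$:
$$b\ge\sum_j\frac1{2t}\,I\big(M_i;Z_j\mid D_{-j},M_{i-1},Y^i,D_j=i,Y_j=1\big).$$
In the $j$th term, $Y^i$ is defined with $J=j$, and $M_{i-1}$ again has its law under $P^\bot$. The kernels $K_i^0(u)$ and $K_i^1(u)$ have the same marginal on $Y^i$. Their squared Hellinger distance is thus the average over $Y^i$ of the conditional ones. By (I2) with $p=1/2$, we get $b\ge Ng_i/(4t)$.

Summing over $i$, both $F$ and $G$ have mean at most $\delta=4bt^2/N$ over $\Gamma$ and $P^\bot$.

**Filling site $J$.** Apply Lemma 1 to the memory states alone. Their laws under $P^\bot$ and $P^0$ are within $P^\bot(F>\theta)+17\sqrt\theta$ in total variation. Since $G$ is a function of these states,
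$$P^0(G>\theta)\le P^\bot(G>\theta)+P^\bot(F>\theta)+17\sqrt\theta.$$
Apply Lemma 1 again, now to the full sequence:
$$\mathrm{TV}(P^0,P^1)\le P^0(G>\theta)+17\sqrt\theta.$$
Averaging over $\Gamma$, Markov's inequality and (5) give $1/3\le2\delta/\theta+34\sqrt\theta$. With $\theta=204^{-2}$ we obtain $\delta\ge\theta/12$, which is (4). □

### 3.3. Proof of Theorem 3

**Upper bound.** As in recovery from generative models (Bora et al., 2017), we search for the model that best explains a set of linear measurements. We then correct it with the sketch of Section 3.1.

Replace each $f\in\mathcal H$ by its running maximum, clipped to $[0,n]$. Since $\mathit{rank}$ is nondecreasing with values in $[0,n]$, this does not increase the error. Let $d(f)$ be the coefficient vector of $f$, defined as in Section 3.1, and let $d$ be that of $\mathit{rank}$.

Suppose that $f^*$ has error at most $\alpha$. Every entry of $d-d(f^*)$ is at most $2\alpha$ in absolute value. By monotonicity, the absolute values on one level sum to at most $n$. Hence $\|d-d(f^*)\|_2^2\le2\alpha n\ell$.

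We maintain two independent linear sketches of $d$. The first is that of Alon et al. (1999). With $O(m+\ell)$ words, it estimates a squared norm within a factor $1\pm\frac12$, except with probability $2^{-m}/U$. By linearity and a union bound, it whp estimates $\|d-d(f)\|_2^2$ for all $f\in\mathcal H$. We enumerate $\mathcal H$ and select the minimiser $\hat f$ of the estimate. The residual $e=d-d(\hat f)$ then satisfies $\|e\|_2^2\le6\alpha n\ell$.

The second is the sketch of Section 3.1, with $w=\lceil24\alpha n\ell/\varepsilon^2\rceil$. Subtracting the sketch of $d(\hat f)$ turns it into a sketch of $e$, a vector independent of its hash functions. Inequality (3) holds for any coefficient vector. So each copy estimates $\sum_Ie_I\Lambda_I(x)$ within $\varepsilon$ with probability at least $3/4$, and the median does so whp for all $x$. The remaining terms of (1) are computed exactly from $|S|$ and $\hat f$.

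**Lower bound.** Take $N=\lfloor n/(2\alpha)\rfloor$ in Section 3.2. Round the $2N\le2^m$ functions of property 3 to integers, which keeps their error at most $\alpha$. For this class, (4) gives $b=\Omega(n\alpha/\varepsilon^2)$.

For a second class, take $m$ sites whose halves have $2\varepsilon+1$ integers each, and fill exactly one half of each site. Let $\mathcal H$ consist of the $2^m$ exact rank functions. For a uniformly random such set, the memory reveals the choice at each site with probability at least $2/3$. Fano's inequality and (I1) give $b=\Omega(m)$. One of the two classes gives the claimed bound. □

The second argument works in every order, and its sets need at most $2m+1$ segments. It therefore also shows that the terms $s_S(\varepsilon)$ and $m$ in Theorem 4 cannot be dropped.

### 3.4. Proof of Theorem 4

We show that one pass over shuffled keys can simulate several approximate passes over the sorted keys. As in random-order selection (Guha & McGregor, 2009), successive windows of the stream serve as samples. Here they drive a depth-first traversal of each part of the key space.

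Given a partition of $\{0,\dots,U-1\}$ into intervals, called *buckets*, let $r(x)=\mathit{rank}(x)-\mathit{rank}(a)$, where $a$ is the left end of the bucket of $x$.

**Lemma 2.** *Let $T\ge1$ be an integer and $0<\rho\le n$. For some $k=O(1+T\ell^5n/\rho^2)$, a one-pass algorithm with $O(k\ell)$ words does the following whp on a random-order stream. It fixes at most $k$ buckets. It then performs $T$ successive scans, each of which emits, from left to right within each bucket, a step function within $\rho$ of $r$. At the end it knows the exact rank of every bucket boundary.*

*Proof.* The keys in a window $B$ of $pn$ consecutive stream positions are a sample without replacement. Bernstein's inequality applies to such samples (Hoeffding, 1963). So, for a suitable $\lambda=\Theta(\ell)$ with $\lambda\ge1$, whp
$$\big|\,|B\cap I|-p\,|S\cap I|\,\big|\le\sqrt{\lambda p\,|S\cap I|}+\lambda\tag{6}$$
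for all windows $B$ and all key intervals $I$. We assume (6) from now on. Since it covers all pairs $(B,I)$, we may choose them adaptively. Put
$$\eta=\frac\rho{\ell+4},\qquad L=\frac{\eta^2}{32\lambda\ell T},\qquad k_0=\Big\lceil\frac{8\lambda n}L\Big\rceil,\qquad k=k_0+1.$$
If $k_0>n/2$, we store the whole input and scan it exactly. Otherwise we have $\eta\ge2$, and we proceed as follows.

Store the first $k_0$ keys and start a new bucket at each of them. By (6), an interval with more than $L$ keys contains at least $(7-\sqrt8)\lambda>1$ stored keys. Hence each bucket has at most $L$ keys. One exact counter per bucket gives the boundary ranks at the end.

Suppose that $|S\cap I|\le c$, where $c\ge\eta$, and that $p\ge4\lambda c/\eta^2$. By (6), the estimate $|B\cap I|/p$, rounded to an integer, errs by at most $\eta/2+\eta/4+1/2\le\eta$.

A scan calls $\mathrm{Visit}(\text{bucket},L,0)$ concurrently on all buckets. In the procedure $\mathrm{Visit}(I,c,y)$, the value $c$ is an upper bound on $|S\cap I|$, and $y$ estimates $r$ at the left end of $I$.

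1. If $c\le4\eta$ or $|I|=1$, emit the value $y$ on $I$ and return.
2. Split $I$ into halves $I_0,I_1$. Use the next $\lceil4\lambda cn/\eta^2\rceil$ stream positions to get estimates $c_0,c_1$ of their key counts, each within $\eta$.
3. Call $\mathrm{Visit}(I_0,c_0+\eta,y)$ and then $\mathrm{Visit}(I_1,c_1+\eta,y+c_0)$.

The recursion has depth at most $\ell$, so each bucket needs $O(\ell)$ words. The value $y$ accumulates error at most $\ell\eta$, and $r$ varies by at most $4\eta$ on an emitted step. The total error is at most $\rho$.

It remains to check that the stream is long enough. A non-root call that reaches step 2 has $4\eta<c\le|S\cap I|+2\eta$, and hence $c\le2|S\cap I|$. At each depth of one bucket, the values $c$ of the calls reaching step 2 thus sum to at most $2L$. Each window has length at most $8\lambda cn/\eta^2$. Every bucket therefore completes its scan within $16\lambda\ell Ln/\eta^2=n/(2T)$ positions, and all $T$ scans fit after the first $k_0$ keys. □

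To fit segments to a scan, we run the slope-interval method of Elmeleegy et al. (2009) from several intercepts.

**Lemma 3.** *Suppose that the $q$ steps of a step function $R$ arrive from left to right, and that some PLA with $s$ segments is within a given $\beta>0$ of $R$. For fixed $\gamma\in(0,1]$, one can emit a PLA with at most $s$ segments within $(1+\gamma)\beta$ of $R$, using $O(1)$ working words and $O((q+s)\ell)$ time.*

*Proof.* When a segment starts at $x_0$, consider the values $y=R(x_0)+i\gamma\beta$ for integers $|i|\le\lceil1/\gamma\rceil$. For each of them, maintain the interval of slopes for which the line through $(x_0,y)$ has so far stayed within $(1+\gamma)\beta$ of $R$. Close the segment at the last point where some interval is nonempty. A step imposes only the constraints at its two ends, and a closing point inside a step is found by binary search.

The reference segment containing $x_0$, shifted vertically by at most $\gamma\beta$, is a feasible candidate. So each emitted segment reaches at least the end of the reference segment in which it starts. □

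**Part (a).** Use one scan with $\rho=\gamma\varepsilon/4$. Within a bucket, the optimal PLA for $S$, shifted by the boundary rank, is within $\beta=\varepsilon+\rho$ of the emitted function. Run Lemma 3 in each bucket with parameter $\gamma/4$, and add the boundary ranks at the end. Counting one segment for $x=U$, this yields at most $s_S(\varepsilon)+k+1$ segments. The error is at most $(1+\gamma/4)(\varepsilon+\rho)+\rho\le(1+\gamma)\varepsilon$.

**Part (b).** We adapt the reweighting method of Clarkson (1995) to labels that change slightly between scans. Use $T=6\ell+1$ scans with $\rho=\varepsilon/(2T)$, and condition on an order for which Lemma 2 succeeds. Let $R_\tau$ be the output of scan $\tau$, and put $\theta_\tau=\alpha+2\tau\rho$.

Let $\mathcal G$ consist of the members of $\mathcal H$ with an arbitrary offset from $\{0,\dots,n\}$ subtracted in each bucket. Then $\log|\mathcal G|=O(m+k\ell)$, and some $g^*\in\mathcal G$ is within $\alpha$ of $r$.

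We choose $g_1,\dots,g_T\in\mathcal G$ in turn. During scan $\tau$, give each point $x$ the weight
$$u_\tau(x)=2^{\#\{i<\tau\,:\ |g_i(x)-R_\tau(x)|>\theta_{\tau-1}+\rho\}}.$$
By reservoir sampling, draw $q=O(m+k\ell)$ independent points with probabilities proportional to $u_\tau$, and record their values $R_\tau(x)$. Let $g_\tau$ be any member of $\mathcal G$ within $\alpha+\rho$ of all recorded values. One exists, since $g^*$ qualifies. For a suitable $q$, except with probability $|\mathcal G|(3/4)^q\le U^{-2}$, the points where $|g_\tau-R_\tau|>\alpha+\rho$ carry at most a quarter of the weight.

For the analysis, let
$$W_\tau(x)=2^{\#\{i\le\tau\,:\ |g_i(x)-r(x)|>\theta_\tau\}}.$$
Since $|R_\tau-r|\le\rho$, we have
$$u_\tau(x)\le W_{\tau-1}(x),\qquad W_\tau(x)\le u_\tau(x)\cdot2^{\mathbf 1[\,|g_\tau(x)-R_\tau(x)|>\alpha+\rho\,]}.$$
Thus whp $\sum_xW_\tau(x)\le\frac54\sum_xW_{\tau-1}(x)$ for every $\tau$. It follows that $W_T(x)\le U(5/4)^T<2^{T/2}$ for every $x$.

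Fewer than half of the values $g_i(x)$ therefore differ from $r(x)$ by more than $\theta_T=\alpha+\varepsilon$. We answer with their median plus the boundary rank. The scans, the samples and the $T$ models take $\tilde O(m+k)=\tilde O(m+n/\varepsilon^2)$ words. □

### 3.5. Proof of Theorem 5

We embed a version of the hide-and-seek problem of Shamir (2014), in which one of many coins is biased. The needle problem (Lovett & Zhang, 2023) has a similar quadratic trade-off.

Put $\lambda=\lceil2\ln n\rceil$, $t=12\varepsilon$, $L=t\lambda$ and $k=\lfloor n/L\rfloor$. For each label $(j,i)$ with $0\le j<k$ and $0\le i<L$, create the key
$$2Lj+i+L\,Z_{j,i},$$
where the $Z_{j,i}$ are independent bits. The keys with first label $j$ form *cell* $j$. In the null experiment all bits are fair. In the experiment $(J,a)$, each bit of cell $J$ equals $a$ with probability $\frac12(1+\frac1{3\lambda})$. The labels arrive in a uniformly random order independent of the bits, so the keys also arrive in uniformly random order.

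**The algorithm recovers $a$.** In the experiment $(J,a)$, the expected rank function is a PLA with five segments. Each rank differs from its expectation by a sum of at most $L$ independent centred indicators. By Hoeffding's inequality, with probability $1-O(1/n)$ all these differences are at most $\sqrt{L\ln n}<\alpha\le\varepsilon$.

On this event, $s_S(\alpha)\le5$. The expected rank at the midpoint of cell $J$ is $JL+L/2\pm2\varepsilon$, with the sign determined by $a$. So an estimate within $\varepsilon$ reveals $a$.

Cut the stream into $t$ phases of length $k\lambda$. A cell has $\lambda$ labels per phase in expectation. With probability $1-O(1/n)$, no cell has more than $3\lambda$ labels in any phase. We can thus fix such an order of the labels, and the read-only random string, so that $a$ is recovered with probability at least $0.6$ for uniform $(J,a)$.

Let $P$ and $P^{J,a}$ be the laws of the memory states $(M_1,\dots,M_t)$ in the null experiment and in the experiment $(J,a)$. By the triangle inequality,
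$$\mathbb E_{J,a}\,\mathrm{TV}(P,P^{J,a})\ge0.1.$$

**One phase reveals little.** Fix a phase and its starting state. Let $M$ be its final state, and let $X_j$ be the bits of cell $j$ in this phase. The likelihood ratio $\zeta(X_j)$ of the experiment $(j,a)$ to the null lies in $[0,e]$, since $(1+\frac1{3\lambda})^{3\lambda}\le e$. The likelihood ratio of $M$ is $\mathbb E[\zeta\mid M]$, computed under the null. It differs from $1$ by at most $e$ times the total variation distance between the law of $X_j$ given $M$ and the law of $X_j$.

Using $(\sqrt y-1)^2\le(y-1)^2$ and Pinsker's inequality, the squared Hellinger distance between the two laws of $M$ is at most
$$\tfrac12\,\mathbb E\big(\mathbb E[\zeta\mid M]-1\big)^2\le\tfrac{e^2}4\,I(M;X_j)\le2\,I(M;X_j).$$
By (I1), its average over $j$ is at most $2b/k$. Lemma 1 and Markov's inequality now give
$$0.1\le\frac{2tb}{k\theta}+17\sqrt\theta.$$
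With $\theta=340^{-2}$, we obtain $b=\Omega(k/t)=\Omega(n/(\varepsilon^2\log n))$. □

## 4. Some Implications

The sketch of Theorem 1 can be turned into an ordinary PLA, suitable for the bottom level of a PGM-index, without looking at the keys.

**Corollary 2.** *Fix $\gamma\in(0,1]$, and suppose that a bound $Q\ge Q_S(\varepsilon)$ is known in advance. After one pass over any non-adaptive stream, using $\tilde O(Q)$ words, one can whp compute a PLA with at most $s_S(\varepsilon)$ segments and error at most $(1+\gamma)\varepsilon$. The computation after the pass takes $\tilde O(1+n/\varepsilon)$ time, where $n=|S|$.*

*Proof.* Theorem 1 gives estimates $\hat r$ of all ranks within $\eta=\gamma\varepsilon/20$. We build a step function from left to right. A step that starts at $x_0$ has value $\hat r(x_0)$. If $\hat r(U)\le\hat r(x_0)+4\eta$, it ends at $U$. Otherwise it ends at a point $x\ge x_0$ with $\hat r(x)\le\hat r(x_0)+4\eta<\hat r(x+1)$, which bisection finds.

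Since $\mathit{rank}$ is monotone, the step function has error at most $5\eta$. The true rank grows by more than $2\eta$ between the starts of consecutive steps, so there are $O(1+n/\varepsilon)$ steps. Apply Lemma 3 with $\beta=\varepsilon+5\eta$ and parameter $\gamma/4$. The final error is at most $(1+\gamma/4)\beta+5\eta\le(1+\gamma)\varepsilon$. □

Because the sketch is linear, several shards can sketch their own keys with shared hash functions and add the results. The required width depends only on the curve of the union, however irregular the individual shards are.

We can now return to the setting of Ferragina, Lillo & Vinciguerra (2020).

**Corollary 3.** *If the gaps are iid positive integers with mean $\mu$ and variance $\sigma^2$, then, in any universe containing the keys,*
$$\mathbb E\,Q_S(\varepsilon)=O\Big(1+\Big(1+\frac{\sigma^2}{\mu^2}\log(2\varepsilon)\Big)\frac n{\varepsilon^2}\Big).$$

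*Proof.* Let $X_i$ be the $i$th key, with $X_0=0$, and let $\alpha\ge2$. Cut the martingale $X_i/\mu-i$ whenever it has moved by more than $\alpha/2$ since the previous cut. By orthogonality of its increments, the number $K$ of cuts satisfies $(\alpha/2)^2\,\mathbb EK\le n\sigma^2/\mu^2$.

Between cuts, a line of slope $1/\mu$ has error at most $\alpha/2+1\le\alpha$. Horizontal segments cover the gap at each cut and the two ends. Hence $\mathbb E\,s_S(\alpha)\le3+8n\sigma^2/(\mu\alpha)^2$. Finally, $s_S(1)\le n+1$, and $\max_{\alpha\le\varepsilon}\alpha^2s_S(\alpha)$ is at most four times the sum of $\alpha^2s_S(\alpha)$ over the powers of two up to $\varepsilon$. □

By Markov's inequality, for fixed $\sigma/\mu$, their index can thus be learned with probability $0.99$ in $\tilde O(1+n/\varepsilon^2)$ words. This holds even if an adversary sees the keys, chooses their order, and mixes in other keys that are later deleted.

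Our results also separate three orders of arrival. Let $4$ divide $\varepsilon$, let $\varepsilon\le n/6$ and $U\ge n^2$, and consider the sets with $s_S(\varepsilon/4)\le5$. Error $\varepsilon$ takes $O(1)$ words in sorted order, by Lemma 3. It takes $\tilde O(1+n/\varepsilon^2)$ words in random order, by Theorem 4. In the worst order it takes $\Omega(n/\varepsilon)$ bits, by (4), so there the promise of a five-segment model saves at most a logarithmic factor over a classical sketch.

## 5. Conclusions

Up to polylogarithmic factors, and in universes of size at least $n^2$, the memory needed to learn an index in one pass is the quadratic envelope of the curve that bounds its size. The law $n/\varepsilon^2$, first derived for random gaps, is thus also a limit for worst-case data. It is likewise the additive cost of learning an arbitrary model from shuffled keys.

Our results are asymptotic, and we report no experiments. The logarithmic factors are substantial, particularly in Theorem 4, so the proved gain over classical sketches appears only when $\varepsilon$ exceeds a power of $\log U$. Reducing these factors is a first open problem.

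A second problem concerns random order. Theorem 5 uses models with error about $\sqrt\varepsilon\log n$, and we do not know the optimal memory when the best model is much more accurate than that.

Finally, Theorem 1 needs randomness and a non-adaptive stream. We do not know how much of its advantage is available to deterministic algorithms, or against updates that depend on earlier answers.
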